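\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{cite,hyperref}
\usepackage{thmtools,thm-restate}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\ncut}{\mathrm{NCut}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\POpt}{\mathrm{POpt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\cross}{\mathrm{cr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{A Polynomial-Time Approximation Scheme for\\ Normalized Cut Clustering in Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

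\begin{document}
\maketitle

\begin{abstract}
We consider splitting a graph into exactly $k$ clusters so as to minimize the normalized cut, that is, the sum of the conductances of the clusters.
We give a deterministic polynomial-time $(1+\epsilon)$-approximation algorithm for planar graphs.
The number $k$ is part of the input, the weights of vertices and edges are arbitrary, and the exponent of the running time depends only on $\epsilon$.
The result also covers ratio cut and generalizes the approximation scheme for planar multiway cut.
It yields a guarantee for the regularized normalized associations of Łącki, Mirrokni and Sohler when every cluster has a cost, a regime that their algorithm does not reach.
\end{abstract}

\section{Introduction}
Normalized cut~\cite{SM00,YS03} is one of the standard objectives of graph clustering.
It was proposed for image segmentation, where the basic examples, pixel grids and adjacency graphs of regions, are planar.
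It is usually optimized by spectral or greedy heuristics, which come with no good worst-case approximation ratio.

Łącki, Mirrokni and Sohler~\cite{LMS22} obtained provable guarantees by replacing the constraint on the number of clusters with a regularization term.
For degree weights their objective is
\[
Q^\lambda(\cC)=(1+\lambda)\,|\cC|-\ncut(\cC),
\]
and they maximize it within a constant factor when $\lambda\in[0,1]$.
The solutions found in this range are built from stars and singletons.
To favor a few well-separated clusters one takes $\lambda$ close to $-1$, and then the difficulty of normalized cut returns.

In general graphs this difficulty appears to be unavoidable.
For two clusters and unit vertex weights the problem is uniform sparsest cut, for which a recent preprint shows that every constant approximation ratio is NP-hard~\cite{Ope26}.

In this paper we show that in planar graphs normalized cut can be approximated arbitrarily well in polynomial time, for every prescribed number of clusters.

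\subsection{Objective Definition}
Let $G=(V,E)$ be an undirected graph on $n$ vertices, with positive integer edge capacities $c$ and vertex weights $w$.
We write $N$ for the length of the input in binary.
For disjoint $X,Y\subseteq V$, let $c(X,Y)$ be the capacity of the edges between them.
Let $\delta(X)=c(X,V\setminus X)$ and $w(X)=\sum_{v\in X}w(v)$.
A \emph{partial clustering} is a family of disjoint nonempty subsets of $V$, and a \emph{clustering} is a partial clustering that covers $V$.
Clusters need not be connected.

\begin{definition}
The \emph{conductance} of a nonempty set $X$ and the \emph{normalized cut} of a partial clustering $\cC$ are
\[
\phi(X)=\frac{\delta(X)}{w(X)},\qquad \ncut(\cC)=\sum_{C\in\cC}\phi(C).
\]
The minimum of $\ncut$ over clusterings with $k$ sets is $\Opt_k$. The minimum over partial clusterings with $k$ sets is $\POpt_k$.
\end{definition}

If $G$ has at least $k$ connected components, a clustering of value $0$ is easy to find.
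We assume from now on that it has fewer, so that $\Opt_k\ge\POpt_k\ge 1/w(V)$.

\subsection{Our Results}
Our main result is the following.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
There is a deterministic algorithm which, given a planar graph $G$ with weights $c$ and $w$, an integer $k\le n$ and $\epsilon>0$, computes a clustering $\cC$ with exactly $k$ clusters and $\ncut(\cC)\le(1+\epsilon)\Opt_k$. It runs in time $N^{\poly(1/\epsilon)}$.
\end{restatable}

\paragraph{Normalized cut and ratio cut.}
Taking $w$ to be the weighted degree gives the objective of~\cite{SM00,YS03}, and $w\equiv1$ gives ratio cut.
To our knowledge, no approximation scheme for either was known in planar graphs when $k$ is part of the input.
For two clusters, planar cuts of minimum ratio can be found in pseudopolynomial time~\cite{PP93}, and planar bisection has a bicriteria approximation scheme~\cite{FKM15}.
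For unbounded $k$, Daneshgar and Javadi~\cite{DJ12} showed that computing $\Opt_k$ or $\POpt_k$ is NP-hard already on weighted trees, where they gave $O(k)$-approximations.
For related objectives there are bicriteria algorithms.
They have ratio $O(\sqrt{\log n\log k})$ for the maximum conductance in general graphs~\cite{LM14}, and constant ratio for small-set expansion in minor-free graphs~\cite{BFK14}.

\paragraph{Normalized associations with a cost per cluster.}
Running our algorithm for every $k$ and keeping the best result gives a guarantee for the objective of~\cite{LMS22} at every $\lambda$, including $\lambda\in(-1,0)$.

\begin{corollary}
Given a planar graph, $\lambda$ and $\epsilon>0$, one can compute in time $N^{\poly(1/\epsilon)}$ a clustering $\cC$ such that
$Q^\lambda(\cC)\ge Q^\lambda(\cC^*)-\epsilon\cdot\ncut(\cC^*)$ for every clustering $\cC^*$.
\end{corollary}

This bound is additive.
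It becomes a multiplicative ratio of $1-\epsilon/\beta$ if some optimal $\cC^*$ satisfies $\ncut(\cC^*)\le(1-\beta)(1+\lambda)|\cC^*|$ with $\beta\in(0,1)$.

\paragraph{Multiway cut.}
In a connected graph, give $k$ terminals a weight $W$ much larger than $n\cdot c(E)$, and give all other vertices weight $1$.
Every near-optimal clustering separates the terminals, and its normalized cut is between $2/(W+n)$ and $2/W$ times the capacity that it cuts.
Thus Theorem~\ref{thm:main} generalizes the approximation scheme of Bateni, Hajiaghayi, Klein and Mathieu~\cite{BHKM12}.
Planar multiway cut is NP-hard with unit capacities~\cite{DJP94}, so the running time in Theorem~\ref{thm:main} cannot be made polynomial in $1/\epsilon$ unless $\mathrm{P}=\mathrm{NP}$.

\paragraph{Techniques.}
We use local search and analyze it with planar separators, following work on geometric hitting set~\cite{MR10} and on $k$-median~\cite{CKM19,FRS19}.
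The new obstacle is that creating one cluster may require shifting the boundaries of arbitrarily many others.
Our moves therefore replace a constant number of clusters and slightly perturb all the rest.

To find such a move we reroute a few edges so that the treewidth becomes logarithmic.
Low-treewidth embeddings with distortion $1+\epsilon$ are due to Cohen-Addad, Le, Pilipczuk and Pilipczuk~\cite{CLPP23}, and Le~\cite{Le26} recently obtained treewidth $O(\epsilon^{-1}\log n)$ for planar graphs.
We need a variant in which a rerouted edge is charged for its entire new route.
We prove this variant in full, but the treewidth bound should be credited to~\cite{Le26}.
Passing from distances to cuts by duality is the method of R\"acke~\cite{Rac08} and of Andersen and Feige~\cite{AF09}.

\section{Basic Properties of the Objective}
Nothing in this section uses planarity.
For all $X,Y\subseteq V$ and $T\subseteq X$ we have the standard relations
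\begin{align}
\delta(X\setminus Y)+\delta(Y\setminus X)&\le\delta(X)+\delta(Y),\label{eq:posi}\\
\delta(T)+\delta(X\setminus T)&=\delta(X)+2c(T,X\setminus T).\label{eq:split}
\end{align}
A few spare sets make it cheap to cover the leftover vertices. For the case $s=0$ of the next lemma, see~\cite{DJ12}.

\begin{lemma}\label{lem:cover}
A partial clustering $\cA$ with $k+s$ sets, $s\ge0$, can be turned into a clustering with $k$ sets and normalized cut at most $(1+\frac1{s+1})\ncut(\cA)$. In particular, $\Opt_k\le2\POpt_k$.
\end{lemma}
\begin{proof}
Keep the $k-1$ lightest sets and put all other vertices in one cluster $C$.
Then $\delta(C)$ is at most the sum of $\delta(A)$ over the kept sets $A$, and $w(C)\ge(s+1)w(A)$ for each of them.
\end{proof}

Call a set $A$ \emph{tight} if $\phi(T)\ge\phi(A)$ for all nonempty $T\subseteq A$, and call a partial clustering tight if all its sets are.
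A subset of minimum conductance is tight and can be found in polynomial time by minimum cut computations~\cite{LR04}.
So any partial clustering can be made tight without increasing its normalized cut.
Part (i) of the next lemma also appears in work on Cheeger inequalities, see~\cite{Li26}.

\begin{lemma}\label{lem:tight}
Let $A$ be tight and $X\subseteq V$. Then
\begin{enumerate}
\item[(i)] $\delta(X\cap A)\le\phi(A)w(X\cap A)+2c(X\cap A,A\setminus X)$, and
\item[(ii)] $\delta(X\setminus A)\le\delta(X)+\phi(A)w(X\cap A)$.
\end{enumerate}
Moreover, if $\cA$ is a tight partial clustering with all conductances at most $\theta$, then
\begin{enumerate}
\item[(iii)] $\delta(X\setminus\bigcup\cA)+\sum_{A\in\cA}\delta(X\cap A)\le3\delta(X)+2\theta w(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Tightness gives $\delta(A)-\delta(A\setminus X)\le\phi(A)w(X\cap A)$.
Combining this with~\eqref{eq:split} gives (i), and combining it with~\eqref{eq:posi} gives (ii).
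For (iii), applying (ii) repeatedly bounds the first term by $\delta(X)+\theta w(X)$, and (i) bounds the sum by $2\delta(X)+\theta w(X)$.
\end{proof}

We now define the moves of our algorithm.

\begin{definition}
An \emph{$r$-modification} of a partial clustering $\cA$ is a partial clustering $\cX$ obtained by removing at most $r$ sets, adding at most $r$ \emph{new} sets, and changing each \emph{kept} (not removed) set $A$ to a set $X_A$.
We require that the fractions $f_A=w(A\setminus X_A)/w(A)$ satisfy $f_A\le1/2$ and $\sum_A f_A\le r$. Let
\[
s_A=\frac{\delta(A\setminus X_A)+\delta(X_A\setminus A)}{w(A)}+\phi(A)f_A,
\]
\[
\size(\cX)=\sum_{X\text{ new}}\phi(X)+\sum_{A\text{ kept}}s_A,\qquad
\val(\cX)=\sum_{X\text{ new}}\phi(X)+\sum_{A\text{ kept}}\frac{\delta(X_A)}{w(X_A\cap A)}.
\]
\end{definition}

Clearly $\ncut(\cX)\le\val(\cX)$.
Put $\Delta_A=(\delta(X_A)-\delta(A))/w(A)+\phi(A)f_A$. Then
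\begin{equation}\label{eq:linear}
\frac{\delta(X_A)}{w(X_A\cap A)}=\phi(A)+\frac{\Delta_A}{1-f_A},\qquad|\Delta_A|\le s_A,
\end{equation}
and hence
\begin{equation}\label{eq:crude}
\val(\cX)\le\sum_{A\text{ kept}}\phi(A)+2\,\size(\cX).
\end{equation}

The next lemma says that either one more set can be added cheaply, or all good solutions nearly agree on most of their sets.

\begin{lemma}\label{lem:match}
Let $\cA$ be a tight partial clustering and let $\cB$ be a partial clustering with $|\cA|-s$ sets, $s\ge0$.
Let $Z=\ncut(\cA)+\ncut(\cB)$, $\theta>0$ and $\eta\in(0,1)$. One of the following holds.
\begin{enumerate}
\item[(a)] $\cA$ has a $2$-modification with $|\cA|+1$ sets and size at most $\theta/4$, in which $X_A\subseteq A$ for all kept $A$. It removes at most one set, and this set has conductance less than $\theta$.
\item[(b)] There is a matching between $\cA$ and $\cB$ that leaves $O(s+Z/(\eta\theta))$ sets unmatched, in which every pair $(A,B)$ satisfies
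\[
\frac{w(A\triangle B)}{\min\{w(A),w(B)\}}\le\min\Big\{\eta,\ \frac{64(\phi(A)+\phi(B))}{\theta}\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that (a) fails. We first show that
\begin{equation}\label{eq:expand}
\delta(T)\ge\theta w(T)/16\qquad\text{whenever } T\subseteq A\in\cA\text{ and } w(T)\le w(A)/2.
\end{equation}
Otherwise $\phi(A)\le\phi(T)<\theta/16$ by tightness, and $\phi(A\setminus T)\le2\phi(A)+\phi(T)$.
Replacing $A$ with the new sets $T$ and $A\setminus T$ would give (a).

Say that a set $S$ \emph{owns} $A\in\cA$ if $w(S\cap A)>w(A)/2$, and that $S$ is \emph{sparse} if it is nonempty and $\phi(S)\le\theta/32$.
We claim that any family of disjoint sparse sets that own nothing has at most $64Z/\theta$ members.
By passing to subsets we may assume that the members are tight.
For a member $S$ and $A\in\cA$, \eqref{eq:expand} gives $\phi(S)w(S\cap A)\le\delta(S\cap A)/2$.
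So Lemma~\ref{lem:tight}(i), applied to the tight set $S$, gives $\delta(S\cap A)\le4c(S\cap A,S\setminus A)$.
Thus $\sum_S\delta(S\cap A)\le4\delta(A)$, and the numbers $h(S)=\sum_A\delta(S\cap A)/w(A)$ sum to at most $4Z$.

If the claim fails, some member has $h(S)\le\theta/16$.
Add $S$ as a new set and put $X_A=A\setminus S$ for all $A$.
Then $f_A\le1/2$, and $\sum_Af_A\le16h(S)/\theta\le1$ by~\eqref{eq:expand}.
Tightness of $A$ gives $\phi(A)f_A\le\delta(S\cap A)/w(A)$, so the size is at most $\phi(S)+2h(S)\le\theta/4$.
This is (a), so the claim holds.

Match each $B\in\cB$ that owns something with one set that it owns.
At most $32Z/\theta$ sets of $\cB$ are not sparse.
By the claim, $O(s+Z/\theta)$ sets on either side are unmatched.

Next, discard each pair $(A,B)$ for which $B\setminus A$ is sparse.
Such a set $B\setminus A$ either owns an unmatched set of $\cA$ or owns nothing, so we discard $O(s+Z/\theta)$ pairs.
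For a remaining pair, \eqref{eq:expand} and~\eqref{eq:posi} give
\[
\theta w(A\triangle B)\le16\,\delta(A\setminus B)+32\,\delta(B\setminus A)\le32(\delta(A)+\delta(B)).
\]
Finally, discard the $O(Z/(\eta\theta))$ pairs in which some conductance exceeds $\eta\theta/128$.
For the rest, let $m=\min\{w(A),w(B)\}$.
The displayed bound gives $w(A\triangle B)\le\frac\eta4(2m+w(A\triangle B))$, so $w(A\triangle B)\le\eta m$.
Hence $w(A),w(B)\le2m$, and the same bound gives $\theta w(A\triangle B)\le64(\phi(A)+\phi(B))m$.
\end{proof}

\section{Approximation Schemes}
From now on $G$ is planar.
We first approximate $\POpt_k$ by local search, and then derive Theorem~\ref{thm:main}.
Both steps use two subroutines, which we state here and construct in Section~\ref{sec:solve}.

The first one limits the number of clusters that a vertex may join.
A \emph{$q$-system} for $\cA$ assigns to each $A\in\cA$ a \emph{territory} $U_A\supseteq A$, so that every vertex lies in at most $q$ territories.
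A modification \emph{respects} the system if $X_A\subseteq U_A$ for all kept $A$.

\begin{lemma}\label{lem:terr}
Given a partial clustering $\cA$ with $\ncut(\cA)>0$ and $\eta\in(0,1)$, one can compute in polynomial time a list of $2^{O(1/\eta)}$-systems with the following property.
For all disjoint, possibly empty, sets $(B_A)_{A\in\cA}$ with $\sum_A\delta(B_A)/w(A)\le4\,\ncut(\cA)$, some system in the list satisfies
\[
\sum_{A\in\cA}\frac{c(B_A\cap U_A,\,B_A\setminus U_A)}{w(A)}\le\eta\,\ncut(\cA).
\]
\end{lemma}

The second one finds a nearly best move.
Its error is proportional to the size of the move, which may be far smaller than $\ncut(\cA)$.

\begin{lemma}\label{lem:move}
Given $\cA$, a $q$-system, integers $k,r$ and $\gamma>0$, one can compute in time $N^{\poly(r,1/\gamma,\log q)}$ a partial clustering $\cC$ with $k$ sets such that
\[
\ncut(\cC)\le\val(\cX)+\gamma\,\size(\cX)
\]
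for every $r$-modification $\cX$ of $\cA$ that has $k$ sets and respects the system.
The same holds if both $\cC$ and $\cX$ are required to be clusterings.
\end{lemma}

\subsection{Partial Clusterings}
We show that a solution which is far from optimal has a good move.
Fix $\epsilon\in(0,1)$, and let $\eta$ be $\epsilon$ times a sufficiently small absolute constant.
Let $M=\lceil\eta^{-4}\rceil$ and $r=6M^2$.

\begin{lemma}\label{lem:improve}
Let $\cA$ be a tight partial clustering with $k$ sets and $\ncut(\cA)>(1+\epsilon)\POpt_k$.
Then $\cA$ has an $r$-modification $\cX$ with $k$ sets that respects one of the systems of Lemma~\ref{lem:terr} and satisfies
\[
\val(\cX)+\eta\,\size(\cX)\le\Big(1-\frac{\epsilon}{4n}\Big)\ncut(\cA).
\]
\end{lemma}

\begin{proof}
Let $\cB$ be an optimal partial clustering with $k$ sets. It is tight.
Let $Z=\ncut(\cA)+\ncut(\cB)\le2\,\ncut(\cA)$, and let $\theta$ be the largest conductance in $\cA\cup\cB$.

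\smallskip\noindent\emph{Matching the two solutions.}
Suppose that $\theta$ is attained in $\cA$, and apply Lemma~\ref{lem:match}.
In case (a), additionally remove a set of conductance $\theta$.
By~\eqref{eq:crude}, the result has $k$ sets and $\val+\eta\,\size\le\ncut(\cA)-\theta/4$.
It respects every system and $\theta\ge\ncut(\cA)/n$, so we are done.
If $\theta$ is attained in $\cB$, apply the lemma with the roles of $\cA$ and $\cB$ exchanged.
Then case (a) contradicts the optimality of $\cB$ in the same way.
So we may assume that we have a matching as in (b), with $s=0$.

Apply Lemma~\ref{lem:terr} with $B_A$ the partner of $A$, or $B_A=\emptyset$ if there is none.
This is allowed because $w(B_A)\le2w(A)$.
Fix the resulting system, and put $B'=B\cap U_A$ for each pair $(A,B)$.
Then $A\cap B'=A\cap B$. Since $w(B)\le(1+\eta)w(A)$,
\begin{equation}\label{eq:bprime}
\sum_{(A,B)}\frac{\delta(B')}{w(A)}\le\sum_{(A,B)}\phi(B)+O(\eta Z).
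\end{equation}

\smallskip\noindent\emph{Regions.}
Let $\cD$ be the family, with repetitions, that contains each unmatched set $D$ of $\cA$ or $\cB$ with multiplier $\rho_D=1/w(D)$, and the sets $A\setminus B$ and $B\setminus A$ of each pair with multiplier $1/w(A)$.
Classify the vertices by the set of $\cA$ and the set of $\cB$ that contain them, where ``none'' is allowed.
A \emph{cell} is a connected component of a class that lies in a member of $\cD$.
Each member of $\cD$ is a union of cells, and each cell lies in at most two members.
Define the \emph{mass} of a cell $x$ as
\[
\nu(x)=\sum_{D\in\cD:\,D\supseteq x}\rho_D\,(\delta(x)+\theta w(x)).
\]
Apply Lemma~\ref{lem:tight}(iii) to $D$ and the solution that $D$ does not come from.
It shows that $D$ contributes at most $3\rho_D(\delta(D)+\theta w(D))$ to the total mass.
For an unmatched set this is at most $6\theta$.
For the sets of a pair it is at most $12\theta$ and also $O(\phi(A)+\phi(B))$, by~\eqref{eq:posi} and (b).
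So every cell has mass at most $24\theta$, and the total mass is $O(Z/\eta)$.

The adjacency graph of the cells is a minor of $G$.
By a theorem of Djidjev~\cite{Dji00}, a planar graph with vertex masses $\nu$ has a set of vertices of mass $O((\sum_x\nu(x)^2)^{1/2})$ whose removal leaves components with at most $2/3$ of the total mass each.
Apply it recursively to every component of mass $m>M\theta$.
Each application removes an $O(\sqrt{\theta/m})$ fraction of the mass of the component, and these bounds are dominated by a geometric series along each branch.
The removed cells therefore have total mass $O(M^{-1/2}Z/\eta)=O(\eta Z)$.
A \emph{region} is the vertex set of a final component or of a single removed cell.
Every region $R$ has mass at most $M\theta$, so
\begin{equation}\label{eq:share}
\sum_{D\in\cD}\rho_D\,w(D\cap R)\le M.
\end{equation}

Let $Y$ be an unmatched set or the set $A\triangle B$ of a pair.
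Define $\cross(Y)$ as the capacity of the edges inside $Y$ that join different regions, times the multiplier of that set or pair.
Each such edge leaves a removed cell contained in $Y$. Hence
\begin{equation}\label{eq:cross}
\sum_Y\cross(Y)=O(\eta Z).
\end{equation}

\smallskip\noindent\emph{Preserving the number of sets.}
Assign each unmatched set $D$ fractionally to the regions, sending $w(D\cap R)/w(D)$ to $R$ at price $\phi(D\cap R)$ per unit.
The price paid by $D$ is $\phi(D)+2\cross(D)$, and each region receives at most $M$ by~\eqref{eq:share}.
By integrality of minimum-cost flows, there is an integral assignment of no larger price with at most $M$ sets per region.
Let $D^*\ne\emptyset$ be the part of $D$ in its assigned region. Then
\begin{equation}\label{eq:rep}
\sum_{D\text{ unmatched}}\big(\phi(D^*)-\phi(D)\big)=O(\eta Z),
\end{equation}
and every term is nonnegative by tightness.

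The \emph{surplus} of a region is the number of sets of $\cB$ assigned to it minus the number of sets of $\cA$ assigned to it.
Surpluses lie in $[-M,M]$ and sum to zero.
We can partition the regions into \emph{groups} of at most $2M$ regions, each of total surplus zero.
Indeed, the regions can be ordered so that all prefix sums lie in $(-M,M]$.
If there are more than $2M$ regions, two of the first $2M+1$ prefix sums coincide, so we can split off a group and repeat.

For each group, with vertex set $J$, define a modification $\cX_J$ as follows.
\begin{itemize}
\item For each unmatched $B\in\cB$ assigned to the group, add $B^*$.
\item Remove each unmatched $A\in\cA$ assigned to the group.
\item For any other unmatched $A\in\cA$, put $X_A=A\setminus J$ if $w(A\cap J)\le w(A)/2$. Otherwise remove $A$ and add $A^*$, which is disjoint from $J$.
\item For each pair $(A,B)$, put $X_A=(A\setminus J)\cup(B'\cap J)$. Note that $A\cap B\subseteq X_A\subseteq U_A$.
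\end{itemize}
Inside $J$ the resulting sets lie in distinct sets of $\cB$, and outside $J$ they lie in distinct sets of $\cA$.
So they are disjoint, and there are exactly $k$ of them.
By~\eqref{eq:share}, $\sum_Af_A\le2M^2$, and at most $2M^2+4M^2$ sets are removed and as many are added.
Thus $\cX_J$ is an $r$-modification that respects the system.

\smallskip\noindent\emph{Summing over the groups.}
We bound the contribution of each set to $\sum_J(\val(\cX_J)-\ncut(\cA))$ and to $\sum_J\size(\cX_J)$.

An unmatched $B$ contributes $\phi(B^*)$ to both sums.

An unmatched $A$ contributes $-\phi(A)$ to the first sum in its own group, and $\phi(A^*)-\phi(A)$ in at most one other group.
In each remaining group, let $T=A\cap J$.
Tightness and~\eqref{eq:split} give $\delta(A\setminus T)\le\phi(A)w(A\setminus T)+2c(T,A\setminus T)$.
So the contribution is at most $4c(T,A\setminus T)/w(A)$, and these terms add up to at most $8\cross(A)$.
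The contribution of $A$ to the second sum is at most $\phi(A^*)+2\phi(A)+2\cross(A)$.

For a pair $(A,B)$, every vertex of $A\triangle B'$ changes sides in exactly one group.
Consider an edge that does not join two such vertices in different groups.
The changes in its contribution to $\delta(X_A)$, summed over the groups, equal the change from $A$ to $B'$.
For any other edge the two differ by at most twice its capacity.
Using also~\eqref{eq:posi}, we get
\begin{align*}
\sum_J\Delta_A&\le\frac{\delta(B')}{w(A)}-\phi(A)+2\cross(A\triangle B)+\eta\phi(A),\\
\sum_Js_A&\le\frac{\delta(B')}{w(A)}+2\phi(A)+2\cross(A\triangle B).
\end{align*}
Since $f_A\le\eta$, by~\eqref{eq:linear} the pair contributes at most $\sum_J(\Delta_A+2\eta s_A)$ to the first sum.

Together with \eqref{eq:bprime}, \eqref{eq:cross} and~\eqref{eq:rep}, this gives $\sum_J\size(\cX_J)=O(Z)$ and
\[
\sum_J\big(\val(\cX_J)+\eta\,\size(\cX_J)-\ncut(\cA)\big)\le\ncut(\cB)-\ncut(\cA)+O(\eta Z)\le-\frac\epsilon4\ncut(\cA).
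\]
There are at most $n$ groups, so one of them gives the required modification.
\end{proof}

\begin{theorem}\label{thm:partial}
In a planar graph, a tight partial clustering with $k$ sets and normalized cut at most $(1+\epsilon)\POpt_k$ can be computed in time $N^{\poly(1/\epsilon)}$.
\end{theorem}
\begin{proof}
Start with any $k$ singletons.
In each round, run Lemma~\ref{lem:move} with $\gamma=\eta$ on every system of Lemma~\ref{lem:terr}.
If some result has normalized cut at most $1-\epsilon/(4n)$ times the current one, make it tight and continue from it. Otherwise stop.
By Lemma~\ref{lem:improve}, we stop only at a $(1+\epsilon)$-approximate solution.
The normalized cut stays between $1/w(V)$ and $2c(E)$, so the number of rounds is polynomial in $N$ and $1/\epsilon$.
\end{proof}

\subsection{Covering All Vertices}
If a few extra sets are cheap, Lemma~\ref{lem:cover} finishes the job.
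If they are not, Lemma~\ref{lem:match} shows that a near-optimal clustering is a single move away from a near-optimal partial one.

\thmmain*

\begin{proof}
We may assume that $\epsilon\le1/4$, and it suffices to achieve the ratio $1+O(\epsilon)$.
Let $s=\lceil1/\epsilon\rceil$.
If $k+s>n$, fewer than $2s$ vertices lie in clusters that are not singletons, and we use exhaustive search.

Otherwise, for $j=k,\dots,k+s$, we use Theorem~\ref{thm:partial} to compute a tight $\cA_j$ with $j$ sets and $\ncut(\cA_j)\le(1+\frac{\epsilon}{4s})\POpt_j$.
We apply Lemma~\ref{lem:cover} to $\cA_{k+s}$.
For every $j$ and every system that Lemma~\ref{lem:terr} gives for $\cA_j$ and $\eta=\epsilon$, we also run the clustering version of Lemma~\ref{lem:move}, with $\gamma=\epsilon$ and a sufficiently large $r=O(\epsilon^{-3})$.
We return the best clustering found.

If $\POpt_{k+s}\le(1+\epsilon)\Opt_k$, the first candidate is good enough.
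Otherwise the inequality $\POpt_{k+i}\le(1+i\epsilon/s)\Opt_k$ holds for $i=0$ and fails for $i=s$.
Choose $i<s$ such that it holds for $i$ and fails for $i+1$.
Let $\cA=\cA_{k+i}$ and $\theta=\epsilon\Opt_k/s$. Then
\[
\Opt_k/2\le\ncut(\cA)\le2\Opt_k,\qquad\POpt_{k+i+1}>\ncut(\cA)+\theta/2,
\]
where the first inequality uses Lemma~\ref{lem:cover}.
Apply Lemma~\ref{lem:match} to $\cA$ and an optimal clustering $\cB$, with $\eta=\epsilon$.
Case (a) is impossible by~\eqref{eq:crude}.
So we obtain a matching with $O(\epsilon^{-3})$ unmatched sets and $\sum_{(A,B)}w(A\setminus B)/w(A)=O(\epsilon^{-2})$.
Let $B_0$ be a heaviest cluster of $\cB$, and discard its pair if it has one.

The partners $B_A$ satisfy $\sum_A\delta(B_A)/w(A)\le2\Opt_k\le4\,\ncut(\cA)$.
Take the system that Lemma~\ref{lem:terr} provides for them.
For each pair $(A,B)$, put $X_A=B\cap U_A$ and move $B\setminus U_A$ into $B_0$.
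This gives a clustering $\cX$ with $k$ sets.
It is an $r$-modification of $\cA$ that respects the system, and its new sets are the unmatched clusters, with $B_0$ enlarged.

Moving $B\setminus U_A$ raises the conductance of $B_0$ by at most $\delta(B\setminus U_A)/w(A\cap B)$, as $B_0$ is a heaviest cluster.
Also $w(A\cap B)\ge(1-\epsilon)\max\{w(A),w(B)\}$. By~\eqref{eq:split},
\[
\val(\cX)\le\sum_{B\text{ unmatched}}\phi(B)+\sum_{(A,B)}\frac{\delta(B)+2c(B\cap U_A,B\setminus U_A)}{w(A\cap B)}\le(1+O(\epsilon))\Opt_k.
\]
By~\eqref{eq:posi}, $\size(\cX)\le\val(\cX)+2\,\ncut(\cA)=O(\Opt_k)$.
Hence Lemma~\ref{lem:move} returns a clustering with $k$ sets and normalized cut at most $(1+O(\epsilon))\Opt_k$.
\end{proof}

\subsection{Solving the Modification Problem}\label{sec:solve}
It remains to prove Lemmas~\ref{lem:terr} and~\ref{lem:move}.
Both rely on a standard use of the ellipsoid method.

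\begin{lemma}\label{lem:ellipsoid}
Let $K$ be an explicitly given rational polytope.
Suppose that a polynomial-time algorithm, given a rational $x\in K$, returns an object $o$ and a linear function $F_o$ with $F_o(x)\le1$.
Suppose also that the encoding length of $F_o$ is bounded by a polynomial that does not depend on $x$.
Then one can compute in polynomial time a list of objects such that every $x\in K$ has $F_o(x)<2$ for some $o$ in the list.
\end{lemma}
\begin{proof}
The algorithm is a separation oracle for the empty polytope $\{x\in K: F_o(x)\ge2\text{ for all }o\}$.
The ellipsoid method~\cite{GLS88} establishes emptiness after polynomially many queries, and the inequalities returned by these queries already have no solution in $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:terr}]
Let $K$ consist of the nonnegative vectors $(y^A_v,z^A_{uv})$, for $A\in\cA$, $v\in V$ and $uv\in E$, that satisfy
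\[
\sum_Ay_v^A\le1,\qquad z_{uv}^A\le\min\{y_u^A,y_v^A\},\qquad
\sum_A\sum_{uv\in E}\frac{c_{uv}(y_u^A+y_v^A-2z_{uv}^A)}{w(A)}\le4\,\ncut(\cA).
\]
For a system $U$, let $F_U=\sum_A\sum_{e\text{ leaving }U_A}c_ez_e^A/w(A)$.
The indicators of the vertices and edges inside the sets $B_A$ form a point of $K$, and at this point $F_U$ is the sum in the lemma.
By Lemma~\ref{lem:ellipsoid} and scaling, it suffices to find, for a given point of $K$, a system with $F_U\le\frac\eta2\ncut(\cA)$.

Let $\bar y^A=\max\{y^A,\one_A\}$ and $T=\lceil20/\eta\rceil$.
Draw $\tau$ uniformly from $[0,T]$ and put $U_A=\{v:\bar y_v^A\ge2^{-\tau}\}$.
This is a $(2^T+1)$-system.
Consider an edge $uv$ with $\bar y_u^A\ge\bar y_v^A$ and $z^A_{uv}>0$. Then
\[
z_{uv}^A\Pr[uv\text{ leaves }U_A]\le\frac{\bar y_v^A}{T}\log_2\frac{\bar y_u^A}{\bar y_v^A}\le\frac2T(\bar y_u^A-\bar y_v^A)\le\frac2T\big(|y_u^A-y_v^A|+|\one_A(u)-\one_A(v)|\big).
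\]
Since $|y_u^A-y_v^A|\le y_u^A+y_v^A-2z_{uv}^A$, the expectation of $F_U$ is at most $10\,\ncut(\cA)/T$.
Only polynomially many systems arise as $\tau$ varies, and we take the best one.
\end{proof}

We reduce Lemma~\ref{lem:move} to the following \emph{budgeted labeling problem}.
Each vertex $v$ must choose a label $\sigma_v$ from its own list of at most $q$ points of a metric space with distance $d$.
There are $b$ budget constraints.
Each one bounds, from above or below, a sum $\sum_va(v,\sigma_v)$ with integer terms in $[0,L]$.
The goal is to minimize
\[
\Phi(\sigma)=\sum_v\psi_v(\sigma_v)+\sum_{uv\in E}\psi_{uv}(\sigma_u,\sigma_v),\qquad\text{where }|\psi_{uv}(x,y)|\le c_{uv}\,d(x,y).
\]

A \emph{rerouting} of $G$ consists of a set $F\subseteq E$ and, for each $e=uv\in F$, two vertices $p,p'$ and a walk $W_e$ in $G$.
The walk goes from $u$ through $p$ and then $p'$ to $v$, and has at most $3n$ edges.
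The graph $H$ of the rerouting is obtained by replacing each $e\in F$ with the edges $up$, $pp'$ and $p'v$, and dropping loops.
The next lemma is proved in the appendix.

\begin{restatable}{lemma}{lemreroute}\label{lem:reroute}
Given a planar graph with positive capacities $c$ and positive lengths $\ell$, and $\gamma\in(0,1)$, one can compute in polynomial time a rerouting with
$\sum_{e\in F}c_e\ell(W_e)\le\gamma\sum_{e\in E}c_e\ell_e$,
together with a tree decomposition of $H$ of width $O(\gamma^{-1}\log n)$.
\end{restatable}

\begin{lemma}\label{lem:label}
Given a feasible instance of budgeted labeling, one can compute a feasible $\sigma$ such that
$\Phi(\sigma)\le\Phi(\sigma^*)+\gamma\sum_{uv\in E}c_{uv}d(\sigma_u^*,\sigma_v^*)$ for every feasible $\sigma^*$.
The running time is $q^{O(\gamma^{-1}\log n)}(nL)^{O(b)}$ times a polynomial in the size of the instance.
\end{lemma}
\begin{proof}
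Let $K=\{\ell\ge0:\sum_ec_e\ell_e=1\}$.
For $\ell\in K$, run Lemma~\ref{lem:reroute} with accuracy $\gamma/8$ on the positive lengths $\ell_e+1/(|E|c_e)$.
By Lemma~\ref{lem:ellipsoid} and scaling, we obtain a list of reroutings such that, for every $\ell\ge0$, one of them satisfies $\sum_Fc_e\ell(W_e)\le\frac\gamma2\sum_Ec_e\ell_e$.

For each rerouting, define $\Phi_H$ by replacing the term of every $uv\in F$ with
\[
c_{uv}\big(d(\sigma_u,\sigma_p)+d(\sigma_p,\sigma_{p'})+d(\sigma_{p'},\sigma_v)\big).
\]
The triangle inequality gives $\Phi_H\ge\Phi$.
We minimize $\Phi_H$ exactly by dynamic programming over the tree decomposition.
A state stores the labels of a bag and the $b$ partial sums.
We return the best labeling found over all reroutings.

Given $\sigma^*$, put $\ell_{uv}=d(\sigma_u^*,\sigma_v^*)$.
At $\sigma^*$, the old and the new term of $e\in F$ both have absolute value at most $c_e\ell(W_e)$.
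So some rerouting in the list has $\Phi_H(\sigma^*)\le\Phi(\sigma^*)+\gamma\sum_Ec_e\ell_e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
We may assume that $\gamma\le1/6$, and it suffices to achieve error $O(\gamma)\,\size(\cX)$.
Fix $\cX$ and let $S=\size(\cX)$.
If a kept set has $f_A>\gamma$, regard $A$ as removed and $X_A$ as new.
This does not increase the value, and $\phi(X_A)\le\phi(A)+2s_A\le3s_A/\gamma$ by~\eqref{eq:linear}.
Now at most $r'=r+r/\gamma$ sets are removed, there are at most $r'$ new sets $X_1,X_2,\dots$, and $\sum_i\phi(X_i)\le3S/\gamma$.

We enumerate the following information:
\begin{itemize}
\item the removed sets, which determine the number of new ones;
\item for each new set, a power $\omega_i$ of $1+\gamma^2$ with $(1+\gamma^2)\omega_i\le w(X_i)\le(1+\gamma^2)^2\omega_i$;
\item a division of the kept sets, listed in a fixed order, into at most $r/\gamma+1$ intervals, each with $\sum f_A\le2\gamma$.
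\end{itemize}

For a given guess, each vertex chooses a new set, or a kept set whose territory contains it, or no set.
In the clustering version the last option is omitted.
There are at most $q+r'+1$ options.
We encode the choice of $v$ as the vector $\sigma_v$ with coordinates $\one_{X_i}(v)/\omega_i$ and $(\one_{X_A}(v)-\one_A(v))/w(A)$. Then
\begin{equation}\label{eq:variation}
\sum_{uv\in E}c_{uv}\|\sigma_u-\sigma_v\|_1=\sum_i\frac{\delta(X_i)}{\omega_i}+\sum_{A\text{ kept}}\frac{\delta(A\setminus X_A)+\delta(X_A\setminus A)}{w(A)}.
\end{equation}

We impose two kinds of budgets.
For each $i$, we round $\min\{w(v),2\omega_i\}$ down to a multiple of $\gamma^2\omega_i/n$, and require the sum over $X_i$ to be at least $\omega_i$.
For each interval, we round the terms $w(v)/w(A)$ of $\sum f_A$ up to multiples of $\gamma/n$, and require their sum to be at most $3\gamma$.
After scaling, all terms are integers bounded by $O(n/\gamma^2)$.
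For the correct guess $\cX$ is feasible.
Every feasible labeling has $w(X_i)\ge\omega_i$ and $f_A\le3\gamma$, so it describes $k$ disjoint nonempty sets.

We minimize
\[
\Phi=\sum_i\frac{\delta(X_i)}{\omega_i}+\sum_{A\text{ kept}}\big(\phi(A)+\Delta_A+6\gamma s_A\big).
\]
Up to a constant, $\Phi$ is a sum of vertex and edge terms.
The term of an edge $uv$ has absolute value at most $(1+6\gamma)c_{uv}\|\sigma_u-\sigma_v\|_1$, so we may take $d$ to be twice the $\ell_1$ distance.

When $f_A\le3\gamma$, we have $|\Delta_A/(1-f_A)-\Delta_A|\le6\gamma s_A$.
By~\eqref{eq:linear}, every feasible labeling therefore has normalized cut at most $\Phi$, while the labeling of $\cX$ has
\[
\Phi\le\val(\cX)+3\gamma^2\sum_i\phi(X_i)+12\gamma S=\val(\cX)+O(\gamma S).
\]
For $\cX$, the quantity~\eqref{eq:variation} is $O(S/\gamma)$.
So Lemma~\ref{lem:label} with accuracy $\gamma^2$ adds an error of $O(\gamma S)$.
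We return the solution of least normalized cut over all $N^{\poly(r,1/\gamma)}$ guesses.
\end{proof}

\section{Conclusion}
We have given a polynomial-time approximation scheme for normalized cut in planar graphs, with arbitrary weights and any prescribed number of clusters.
The exponent of the running time is a large polynomial in $1/\epsilon$, so the algorithm is not practical.
We leave open whether time $f(\epsilon)\cdot\poly(N)$ suffices, and whether the result extends to all graphs that exclude a fixed minor.

\appendix
\section{Omitted Proofs}
We prove Lemma~\ref{lem:reroute} from two facts about planar graphs.
A \emph{ball} is the set of vertices within a given distance of a vertex.

\begin{lemma}\label{lem:net}
Consider a family of balls in a connected planar graph with positive rational edge lengths, of which at most $s$ are pairwise disjoint.
One can find in polynomial time a set of $O(s)$ vertices that meets all of them.
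\end{lemma}
\begin{proof}
For unit lengths, the existence of such a set is the main theorem of~\cite{BCE21}.
For general lengths, scale them to integers, subdivide the edges, and apply that theorem.
Then replace each chosen subdivision vertex with both ends of its edge.

To find the set we use a result of Mustafa and Ray~\cite{MR10}.
Local search approximates a minimum hitting set within a constant factor, provided that for all disjoint vertex sets $X,Y$ there is a planar bipartite graph between $X$ and $Y$ in which every ball meeting both sets contains an edge.
To get such a graph, contract the trees of a shortest-path forest rooted at $X\cup Y$.
Suppose that a ball with center $v$ contains a root $p$.
Every vertex on a shortest path from $v$ to $p$ is at least as close to its own root as to $p$, so that root is in the ball too.
Hence the roots in a ball induce a connected subgraph, and it suffices to keep the edges between $X$ and $Y$.
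\end{proof}

A \emph{root path} of a rooted forest is the path from a vertex to its root.
The next lemma is a form of the Voronoi separators of Marx and Pilipczuk~\cite{MP15}.

\begin{lemma}\label{lem:paths}
Given a planar graph and a rooted spanning forest with $s$ trees, one can find in polynomial time a tree decomposition in which every bag is a union of $O(\sqrt s)$ root paths.
\end{lemma}
\begin{proof}
Walk around each tree in the plane, and replace the tree with a cycle that has one copy of a vertex for each visit of the walk.
A tree with a single vertex gets a single copy.
Attach each non-forest edge to the copies at which the walks pass its ends.
For each tree, add a hub adjacent to all of its copies.
The new graph is planar and is dominated by the $s$ hubs.
Such a graph has a tree decomposition of width $O(\sqrt s)$, which can be found in polynomial time~\cite{ABF02}.

For a root $u$, let $I_u$ consist of its hub and all copies in its tree.
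For any other $u$, let $I_u$ be the copies of the vertices in the subtree of $u$, which form an arc of the cycle.
The sets $I_u$ are connected, and the sets of adjacent vertices intersect or are adjacent.
So replacing each bag $\beta$ with $\{u:I_u\cap\beta\ne\emptyset\}$ gives a tree decomposition of the original graph.
The new bag is a union of at most $|\beta|$ root paths.
\end{proof}

The proof below thickens these paths into cones, in the spirit of~\cite{EEST08}.

\lemreroute*

\begin{proof}
Let $\mu(v)=\sum_{e\ni v}c_e\ell_e$.
Let $C$ be an absolute constant defined below, and let $t\ge2C$ be an integer.
We start with $H=G$ and recursively process triples $(U,\Gamma,Q)$ of disjoint vertex sets with the following properties.
\begin{enumerate}
\item[(I1)] $G[U]$ is connected, and $H[U]=G[U]$.
\item[(I2)] All neighbors of $U$ in $H$ lie in $U\cup\Gamma\cup Q$. The graph $G^+$ on $U\cup\Gamma$, formed by $G[U]$ and the edges of $H$ between $U$ and $\Gamma$, is planar.
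\item[(I3)] $|\Gamma|\le2Ct$, and $|Q|$ is at most the depth of the recursion.
\end{enumerate}
The initial triples are $(U,\emptyset,\emptyset)$ for the components $U$ of $G$.
In each step, distances $d$ and balls are taken in $G[U]$.

\smallskip\noindent\emph{Separator.}
Call a ball \emph{heavy} if it has more than $|U|/2$ vertices or $\mu$-measure more than $\mu(U)/t^2$.
At most $t^2+1$ heavy balls are pairwise disjoint, so Lemma~\ref{lem:net} gives a set $K\subseteq U$ of size $O(t^2)$ that meets all of them.
Let $R(u)=d(u,K)$.
Take a shortest-path forest of $G[U]$ rooted at $K$, and add the vertices of $\Gamma$ as one-vertex trees.
As $|\Gamma|\le t^2$, this spanning forest of $G^+$ has $O(t^2)$ trees, with a constant that does not depend on $C$.

In the decomposition of Lemma~\ref{lem:paths}, choose one bag that balances $U$ and one that balances $\Gamma$.
Their union $S$ consists of at most $Ct$ root paths, and this defines $C$.
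Each component of $G^+-S$ contains at most half of $U$ and at most half of $\Gamma$.
Let $P_1,\dots,P_h$ be those of the paths that lie in $U$, where $P_i$ runs from $v_i$ to $p_i\in K$.
We call $P=\{p_1,\dots,p_h\}$ the set of \emph{portals}.

\smallskip\noindent\emph{Cones.}
If $v_i=p_i$, let $Z_i=\{p_i\}$.
Otherwise, for $u\in U$ let
\[
a_i(u)=\min_{x\in P_i\setminus\{p_i\}}\frac{d(u,x)}{R(x)},
\]
and let $x_i(u)$ attain the minimum.
For a parameter $\alpha_i\in[0,1/2]$, put $Z_i=\{p_i\}\cup\{u:a_i(u)\le\alpha_i\}$. This set contains $P_i$.
Consider $u\in Z_i\setminus\{p_i\}$, and write $x=x_i(u)$ and $r_i(u)=\frac32R(x)$. We make three observations.
\begin{itemize}
\item A shortest path from $u$ to $x$ stays in $Z_i$. So $u$ is within distance $r_i(u)$ of $p_i$ inside $G[Z_i]$.
\item We have $R(u)\ge R(x)/2$, and so $d(u,p_i)\le3R(u)$.
\item We have $d(v_i,u)\le R(v_i)-R(x)+R(x)/2<R(v_i)$. So $u$ lies in the ball $B_i=\{y:d(v_i,y)<R(v_i)\}$, which misses $K$ and hence is not heavy.
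\end{itemize}
For an edge $uv$ of $G[U]$ we have $a_i(v)\le a_i(u)+\ell_{uv}/R(x_i(u))$.
If $\alpha_i$ is uniformly random, the probability that $u\in Z_i\setminus\{p_i\}$ and $v\notin Z_i$ is therefore at most $2\ell_{uv}/R(x_i(u))$.
By trying all thresholds we find $\alpha_i$ with
\begin{equation}\label{eq:cone}
\sum_{uv\in E:\ u\in Z_i\setminus\{p_i\},\ v\in U\setminus Z_i}c_{uv}\big(r_i(u)+\ell_{uv}\big)\le4\mu(B_i)\le\frac{4\mu(U)}{t^2}.
\end{equation}

\smallskip\noindent\emph{Rerouting.}
Let $Z=\bigcup_iZ_i$ and $Y_i=Z_i\setminus(P\cup Z_1\cup\dots\cup Z_{i-1})$.
Take a shortest-path forest of $G[Z]$ rooted at $P$, and let $\pi(u)$ be the root of $u\in Z$.
For $u\in Y_i$, the first observation gives $d(u,\pi(u))\le r_i(u)$.

We reroute every edge $uv$ of $G[U]$ for which $u\in Y_i$ and $v\notin Z_i\cup Y_1\cup\dots\cup Y_{i-1}$.
Its new route is $u,p_i,p',v$, where $p'=p_j$ if $v\in Y_j$, and $p'=\pi(u)$ if $v$ is in no $Y_j$.
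The walk $W_{uv}$ joins these vertices by shortest paths.
In both cases $d(p',v)\le3(r_i(u)+\ell_{uv})$.
In the first case this follows from the second observation and $R(v)\le r_i(u)+\ell_{uv}$. Thus
\[
\ell(W_{uv})\le2d(u,p_i)+\ell_{uv}+2d(p',v)\le8(r_i(u)+\ell_{uv}).
\]
By~\eqref{eq:cone} and $h\le Ct$, this step adds $O(\mu(U)/t)$ to $\sum_Fc_e\ell(W_e)$.

\smallskip\noindent\emph{Recursion.}
Since $Z_i\cap K=\{p_i\}$, the only neighbor that $Y_i$ can now have in $U\setminus Y_i$ is $p_i$.
For each component $U'$ of $G[Y_i]$, we recurse on $(U',\Gamma,Q\cup\{p_i\})$.
The invariants hold, and $|U'|\le|B_i|\le|U|/2$.

For each component $U'$ of $G[U\setminus Z]$, we recurse on $(U',\Gamma',Q)$, where $\Gamma'$ is the set of its neighbors in $\Gamma\cup P$.
The graph in (I2) is a subgraph of the one obtained from $G^+$ by contracting each connected set $\pi^{-1}(p)$ to $p$, so it is planar.
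The set $U'\cup(\Gamma'\setminus S)$ lies in one component of $G^+-S$, and $\Gamma'\cap S$ consists of roots of the chosen paths.
Hence $|U'|\le|U|/2$ and $|\Gamma'|\le|\Gamma|/2+Ct\le2Ct$.

The recursion has $O(\log n)$ levels, and the sets $U$ on one level are disjoint.
So $\sum_Fc_e\ell(W_e)=O(\log n/t)\sum_Ec_e\ell_e$, which is small enough for a suitable $t=O(\gamma^{-1}\log n)$.

Finally, give each triple the bag $\Gamma\cup Q\cup P$, which has size $O(t+\log n)$.
Every vertex is a portal in exactly one step, and the sets $\Gamma$ and $Q$ of a triple lie in the bag of its parent.
So the bags containing a given vertex form a subtree.
For an edge of the final graph $H$, either both ends become portals in the same step, or by (I2) the earlier one is in $\Gamma\cup Q$ when the later one becomes a portal.
The bags therefore form a tree decomposition of $H$.
\end{proof}

\end{document}
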